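# Explaining robust piecewise-linear additive utility models by preference swaps is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust recommendation can be justified by a sequence of preference swaps, each involving few criteria. We ask whether such a sequence exists when attributes are continuous and marginal utilities are interpolated linearly between reference levels, as in the UTA method. With two levels per criterion, existence for swaps of order 2 is decidable in polynomial time, and $n$ steps suffice for $n$ criteria. With three levels and sufficiently many criteria, it is undecidable. With sufficiently many levels, it is undecidable for every $n\ge3$ and every order from 2 to $n-1$, and the same holds if interpolation is replaced by concavity. Each negative result holds for one fixed set of preference statements.

## 1 Introduction

A decision maker (DM) who receives a recommendation will often ask for its grounds. In robust ordinal regression [7], an alternative $x$ is declared at least as good as $y$ when every additive utility that agrees with the DM's statements says so. A linear program checks this, but its output is hardly an argument that could be put to a committee.

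Belahcene, Labreuche, Maudet, Mousseau and Ouerdane [2], inspired by the even swaps method [8], proposed to lead the DM from $x$ to $y$ through robust comparisons that each change only two criteria. They obtained short explanations and an efficient algorithm when the statements use two levels per criterion. For richer scales they raised two questions. How does the length of an explanation depend on the scales? Which algorithm finds one in general?

In [2], marginal utilities are only assumed monotone. Values between reference levels then carry no information, and the search takes place in a finite graph. On continuous attributes, such as cost or time, it is common to assume more. The UTA method [10] interpolates linearly between levels, and robust conclusions are also drawn under that assumption [11]. The robust relation is still given by a linear program, and it is unchanged on alternatives made of reference levels. An explanation, however, can now make use of intermediate values.

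We show that in this setting no general algorithm exists, and no computable bound on length exists either.

| Criteria | Levels per criterion | Order of the swaps | Existence of an explanation |
|---|---|---|---|
| any $n$ | 2 | 2 | polynomial time (Theorem 1) |
| any fixed $n\ge3$ | a large constant | any of $2,\dots,n-1$ | undecidable (Theorem 2) |
| a large constant | 3 | 2 | undecidable (Theorem 3) |

Both thresholds are exact, since with two criteria every robust preference is its own explanation. Theorem 2 also has the widest possible gap: no algorithm separates the preferences explained by swaps of order 2 from those that require a step changing all the criteria at once.

Section 2 gives the definitions and reviews earlier work. Sections 3, 4 and 5 treat the three rows of the table. The longer proofs are in Appendix A.

## 2 Background notions and literature review

### 2.1 Robust relation with piecewise-linear utilities

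There are $n\ge2$ criteria. Criterion $i$ has a finite *reference scale* $V_i\subset\mathbb Q$ of at least two *levels*, and ranges over the real interval $X_i=[\min V_i,\max V_i]$. We write $V=\prod V_i$ and $X=\prod X_i$. The *preferential information* is a set $\mathcal P\subseteq V\times V$ of statements. The pair $(V,\mathcal P)$ is a *model*.

**Definition 1 (Necessary preference).** A function $u(z)=\sum_i u_i(z_i)$ is *compatible* if

- each $u_i$ is nondecreasing, and affine between consecutive levels;
- $u(a)\ge u(b)$ for all $(a,b)\in\mathcal P$.

We write $x\succsim y$ if $u(x)\ge u(y)$ for every compatible $u$.

Interpolation is the only assumption added to those of [2]. We omit normalization, which has no effect once some compatible utility is nonconstant.

### 2.2 Explanations by preference swaps

**Definition 2 (Explanation [2]).** An *explanation of order $k$* of $x\succsim y$ is a finite sequence in $X$ from $x$ to $y$ in which each step $(z,z')$ is of one of two kinds:

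- a dominance: $z_i\ge z'_i$ for all $i$;
- a swap: $z\succsim z'$, and $z,z'$ differ on at most $k$ criteria.

Its *length* is the number of steps. The set of pairs having such an explanation is $\mathcal E_k$.

**Example 1.** Offices are evaluated on commute time, size and cost, with scales $\{-50,-20\}$, $\{200,400\}$ and $\{-12000,-6000\}$. The DM states that the full gain in cost is worth at least the full gain in time, and at least the full gain in size. Then

$$x=(-35,300,-6000)\ \succsim\ (-20,300,-9000)\ \succsim\ (-20,400,-12000)=y .$$

No necessary preference improves the cost, and time or size can only be improved by worsening it. So every explanation of order 2 passes through a cost that occurs neither in the scale nor in $x$ or $y$. The reduction to a finite graph in [2, Remark 1] is therefore unavailable under interpolation.

### 2.3 Earlier results

Without interpolation, [2] characterizes $\mathcal E_2$ on binary scales by a matching. It also shows that with three criteria the length can grow linearly with the number of levels. Later work introduced explanations by cancellation, for which finding a shortest one is NP-complete [3], and sequences containing steps that are not necessary preferences [1]. Related reachability problems are PSPACE-complete, among them dominance in CP-nets [6] and moving between subsets of equal sum by changing three items at a time [4]. All these problems are decidable.

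Iterating a piecewise affine map of the plane can simulate a Turing machine [12]. This does not directly apply here, because swaps cannot be prescribed at will. Any statements bring along all their nonnegative combinations with each other and with dominance.

We use three classical theorems.

- Every recursively enumerable (r.e.) set $H\subseteq\mathbb N$ is the set of values of one unknown over the natural-number solutions of a polynomial equation with integer coefficients (Davis, Putnam, Robinson and Matiyasevich; see [5]).
- For every r.e. set $H$, some deterministic two-counter machine started on $(2^t,0)$ halts with both counters zero exactly when $t\in H$ [13].
- The first-order theory of the real ordered field is decidable [15].

We also borrow three ideas. Counters are stored in exponents, as in [13]. A deterministic machine may safely be allowed to run backwards, as in [14]. The control gadgets of Appendix A.2 are in the spirit of constraint logic [9] and its use in [4].

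## 3 Explanations when preferences are expressed on binary reference scales

With two levels, the term-by-term structure found in [2] survives interpolation. One advantage may now pay for several disadvantages, as cost does in Example 1, so a linear program replaces the matching.

**Theorem 1 (Short explanations on binary scales).** *Suppose $|V_i|=2$ for all $i$. Every pair in $\mathcal E_2$ has an explanation of order 2 and length at most $n$. Given the model and rational $x,y$, one can find such an explanation, or establish that there is none, in polynomial time.*

*Proof.* Compatible utilities are affine. By Farkas' lemma, $z\succsim z'$ if and only if $z-z'$ lies in the cone $K$ generated by the unit vectors and the vectors $a-b$ for $(a,b)\in\mathcal P$. Let $K_{ij}$ consist of the vectors of $K$ supported on the unordered pair $\{i,j\}$. Summing the steps of an explanation gives

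$$x-y=\sum_{\{i,j\}}d^{ij},\qquad d^{ij}\in K_{ij}.$$

Conversely, suppose such a decomposition exists, and choose one minimizing $\sum\|d^{ij}\|_1$. This is a linear program of polynomial size.

Suppose $d^{ij}_j>0>d^{jl}_j$. Take small $\alpha,\beta>0$ with $\alpha d^{ij}_j+\beta d^{jl}_j=0$. Then $\alpha d^{ij}+\beta d^{jl}\in K_{il}$, and transferring this vector to the term $d^{il}$ strictly lowers the objective. Hence no two terms have opposite signs on any coordinate.

By Carathéodory's theorem, which is constructive in polynomial time, $x-y$ is a sum of positive multiples of at most $n$ of these terms. Subtract them from $x$ in turn. Each coordinate stays between $x_i$ and $y_i$, so the sequence lies in $X$ and is an explanation. ∎

## 4 Explanations with three criteria or more

### 4.1 Existence of an explanation

**Theorem 2 (Undecidability for every order).** *Let $n\ge3$, and let $H\subseteq\mathbb N$ be an infinite r.e. set containing 0. There are a model with $n$ criteria, a rational alternative $y$ and a computable sequence of rational alternatives $x_t$ such that $x_t\succsim y$ for all $t$, and*

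$$t\in H\ \Rightarrow\ (x_t,y)\in\mathcal E_2,\qquad\qquad t\notin H\ \Rightarrow\ (x_t,y)\notin\mathcal E_{n-1}.$$

*Each statement of $\mathcal P$ involves exactly two criteria, and some compatible utility is strictly increasing.*

The proof is in Appendix A.1. In outline, all statements preserve the sum of the attributes, which rules out dominance steps. With three criteria this leaves two real registers.

To prevent statements from combining into shortcuts, we make the registers shrink rapidly during a first phase and grow back during a second. Only their ratio can then be tested, and their magnitude is checked once, on arrival at $y$. This is enough to verify one equation between products. By the inequality of arithmetic and geometric means, one such equation can express any Diophantine system.

### 4.2 Consequences

In the following, $H$ is undecidable.

- *Simple statements do not guarantee simple explanations.* On binary scales without interpolation, statements on two criteria make every necessary preference explainable at order 2 [2, Corollary 1]. In Theorem 2 the least order is either 2 or $n$, and no algorithm can tell which.

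- *The size of the scales does not control the length.*

  **Corollary 1 (No computable bound on length).** *In the fixed model of Theorem 2, for every computable $F:\mathbb N\to\mathbb N$ there is $t$ such that $(x_t,y)\in\mathcal E_2$, but every explanation of order $n-1$ is longer than $F(t)$.*

  *Proof.* A utility is determined by its values on the levels. So the existence of an explanation of given order and bounded length is a first-order sentence over the reals, and is decidable. If the claim failed for $F$, we could decide $H$. ∎

- *Diminishing returns have the same effect as interpolation.*

  **Corollary 2 (Concave utilities).** *Theorem 2 also holds when, in Definition 1, "affine between consecutive levels" is replaced by "concave".*

  This is proved at the end of Appendix A.1.

## 5 Explanations when preferences are expressed on ternary reference scales

Theorem 2 uses many levels, whereas an analyst usually chooses few. If the number of criteria is unrestricted, one interior level is already enough.

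**Theorem 3 (Undecidability on ternary scales).** *Let $H\subseteq\mathbb N$ be a nonempty r.e. set. There are a model with $|V_i|=3$ for all $i$, a rational alternative $y$ and a computable sequence of rational alternatives $x_t$ such that $x_t\succsim y$ for all $t$, and*

$$(x_t,y)\in\mathcal E_2\iff t\in H.$$

*Some compatible utility is strictly increasing.*

The proof is in Appendix A.2. When a swap takes a criterion across its middle level, the statements can force the new value to be a prescribed multiple of the old one. Such jumps provide both discrete switches and exact arithmetic, from which we build a two-counter machine. As in Corollary 1, for undecidable $H$ the shortest explanations of order 2 have no computable length bound.

## 6 Conclusion

For piecewise-linear utilities on continuous attributes, explanation by swaps of order 2 is tractable with two levels or with two criteria. It becomes undecidable with three of either when the other parameter is large enough. A general engine that always terminates must therefore miss some explanations. Confining it to a grid, or to a computable number of steps, necessarily loses some.

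Three limits should be kept in mind. Firstly, the negative results need interpolation or concavity: the purely monotone model of [2] remains decidable. Secondly, we do not obtain few criteria and few levels together. Thirdly, our alternatives are tied for some compatible utility, and the constructions use exact values. Approximate explanations may behave differently.

## A Proofs

### A.1 Proof of Theorem 2

#### A single product equation

**Lemma 1.** *There are an integer $M\ge2$, an odd prime $p$ dividing $M$, exponents $\varepsilon_1,\dots,\varepsilon_d\in\{-1,0,1\}$, and positive rationals $\lambda_0,\dots,\lambda_d$ with numerators and denominators prime to $p$, such that $t\in H$ if and only if some $v\in\mathbb N^d$ satisfies*

$$\lambda_0\prod_{i=1}^d\lambda_i^{v_i}(1+Mv_i)^{\varepsilon_i}=2^t. \tag{1}$$

*Proof.* Write a Diophantine equation for $H$ with natural coefficients on both sides. Name its subterms, and remove products using $2ab+a^2+b^2=(a+b)^2$. Then $H$ is the set of values of $v_1$ in the natural solutions of a system of affine equations and *squarings* $b=a^2$.

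Let $L$ be one plus the number of affine equations plus eight times the number of squarings. Let $M=p_1\cdots p_{L+1}$ be the product of the first $L+1$ primes, and let $p=p_{L+1}$.

For a squaring $b=a^2$, put $Y=1+6Ma$ and $W=1+12Ma+36M^2b$, so that $W-Y^2=36M^2(b-a^2)$. Set

$$F_1=\tfrac{2Y+1}{3},\quad F_2=\tfrac{Y+W}{2},\quad G_1=\tfrac{Y+1}{2},\quad G_2=\tfrac{Y+2W}{3},\quad G_3=Y,\quad G_4=\tfrac{3Y+2W+1}{6}.$$

Each equals $1+Mv$, where $v$ is a linear form in $a,b$ with natural coefficients. Expanding gives

$$G_1G_2+G_3G_4=2F_1F_2,\qquad G_1G_2-G_3G_4=(W-Y^2)/3.$$

Hence $F_1^2F_2^2/(G_1G_2G_3G_4)\ge1$, with equality exactly when $b=a^2$. All the squarings therefore hold if and only if the product of their ratios is 1.

Introduce an unknown and its defining linear equation for each of the eight factors of each ratio. Give the original unknowns exponent 0. The system, together with $v_1=t$, becomes

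$$\Lambda_1(v)=t,\qquad \Lambda_2(v)=\dots=\Lambda_L(v)=0,\qquad \prod_i(1+Mv_i)^{\varepsilon_i}=1,$$

where the $\Lambda_l$ are affine with integer coefficients. Define the $\lambda_i$ by $\lambda_0\prod\lambda_i^{v_i}=\prod_{l\le L}p_l^{\Lambda_l(v)}$. Each $1+Mv_i$ is prime to $M$, so comparing the exponents of $p_1,\dots,p_L$ shows that (1) is equivalent to the system. ∎

#### A program with two registers

A *value* is a real pair $(B,C)$ with $0\le C\le B$. We use six instructions, each applicable only if its result is a value.

| Instruction | Result from $(B,C)$ |
|---|---|
| keep | $(B,C)$ |
| inc | $(B+C,C)$ |
| dec | $(B-C,C)$ |
| reset | $(B,B)$ |
| guess | any value $(B,C')$ |
| test | $(B,C)$, provided $B=C$ |

The program is a directed graph of *nodes* and *arcs*, without loops or parallel arcs. Each arc carries an instruction and a positive rational *factor*, 1 by default, which multiplies the result.

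Take nodes $\nu_0,\dots,\nu_d$. Block $i$ consists of an entry arc from $\nu_{i-1}$ to a new node, a cycle of $M$ arcs through that node, and an exit arc from it to $\nu_i$. One arc of the cycle has factor $\lambda_i$. The instructions on the entry, the cycle and the exit are:

- keep, inc, reset if $\varepsilon_i=1$;
- guess, dec, test if $\varepsilon_i=-1$;
- keep, keep, keep if $\varepsilon_i=0$.

Crossing block $i$ with $v_i$ turns of the cycle multiplies a value $(B,B)$ by $\lambda_i^{v_i}(1+Mv_i)^{\varepsilon_i}$. For $\varepsilon_i=-1$, this is because the one successful guess is $C=B/(1+Mv_i)$.

Add a keep arc with factor $\lambda_0$ from $\nu_d$ to a node $f$. All arcs so far are *early*. The *late* arcs are six keep arcs forming a complete directed graph on $f$ and two new nodes. Finally, multiply every early factor by $\theta=p^{-K}$ and every late factor by $1/\theta$, where $K\ge1$ is chosen below.

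A run from value $(2^{-t},2^{-t})$ at $\nu_0$ to value $(1,1)$ at $f$ must use equally many early and late arcs, by the exponent of $p$. It thus gives a solution of (1). Conversely, every solution gives such a run, since there are closed late walks at $f$ of every length at least 2. So the run exists exactly when $t\in H$.

Now use the coordinates $A=B+C/2$ and $B$, so that $B\le A\le 3B/2$. An arc $\tau$ with factor $\rho$ defines a rational polyhedral cone $R_\tau$ of tuples $(A,B,A',B')$. We call $A,B$ the *old* entries and $A',B'$ the *new* ones. These cones have two properties.

- **(R1)** In a nonzero tuple all entries are positive, and each ratio of a new entry to an old one lies in $[\rho/3,3\rho]$.
- **(R2)** $B'=\alpha A'+\beta B$ on $R_\tau$, with $\alpha\ge0$. Indeed $(\alpha,\beta)$ is $(2/3,\rho/3)$ for inc, $(2,-\rho)$ for dec, and $(0,\rho)$ otherwise.

Let $m$ be $n-1$ times the number of arcs, and fix $0<\delta<(2nm)^{-m}$. Choose $K$ so large that new/old $\le\delta$ on early arcs and old/new $\le\delta$ on late arcs.

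#### Spreading the program over the criteria

Replace each arc $\tau=(\nu,\nu')$ by a directed path of $n-1$ *edges*, labelled $2,\dots,n$ in order. This gives a graph $G$ with $m$ edges, whose vertices we call *states*. Describe a state by a tuple of nodes $q=(q_2,\dots,q_n)$: the node $\nu$ is $(\nu,\dots,\nu)$, and the edge labelled $j$ changes $q_j$ from $\nu$ to $\nu'$. Distinct states have distinct tuples.

For $r\in R_\tau$ and $1\le j\le n$, define $s^j(r)\in\mathbb R^n$ as follows. Index the lists $(A,B,\dots,B)$ and $(A',B',\dots,B')$ by $2,\dots,n$. Take coordinates $2,\dots,j$ from the new list and coordinates $j+1,\dots,n$ from the old list. Choose the first coordinate to make the sum zero.

For the edge $e$ of $\tau$ labelled $j$, let

$$R_e=\{(s^{j-1}_1(r),\,s^{j-1}_j(r),\,s^j_1(r),\,s^j_j(r)) : r\in R_\tau\}.$$

This is a finitely generated rational cone. Its nonzero tuples $(a,b,a',b')$ satisfy $a,a'<0<b,b'$ and $a+b=a'+b'$.

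A *configuration* is a pair $(q,s)$ of a state and a vector $s\in\mathbb R^n$ of sum zero. It is *positive* if $s_2,\dots,s_n>0$. A *move* along an edge $e=(q,q')$ labelled $j$ takes $(q,s)$ to $(q',s')$, where $(s_1,s_j,s'_1,s'_j)\in R_e$ and the other coordinates are unchanged. Moves preserve positivity.

Encode a value at a node by the vector with coordinates $(A,B,\dots,B)$ in positions $2,\dots,n$. Let $x_t$ encode $B=C=2^{-t}$ at $\nu_0$, and let $y$ encode $B=C=1$ at $f$.

**Lemma 2.** *Moves lead from $x_t$ to $y$ if and only if $t\in H$. In that case they do so with all $|s_i|\le2n$.*

*Proof.* A step $r$ of the program gives the moves $s^1(r)\to\dots\to s^n(r)$. In a successful run, entries decrease on early arcs and increase on late arcs. They are thus at most $3/2$, which gives the bound.

Conversely, consider moves along the path of $\tau$, starting from an encoded value. The first move comes from some $r\in R_\tau$. Since $s_1,s_2$ determine $A,B$, it takes $s^1(r)$ to $s^2(r)$.

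Suppose the current vector is $s^{j-1}(r)$ with $j\ge3$, and the next move comes from $\tilde r\in R_\tau$. Comparing coordinates $j$ and 1 gives

$$\tilde B=B,\qquad \tilde A'+(j-3)\tilde B'=A'+(j-3)B'.$$

By (R2), $\tilde A'=A'$ and $\tilde B'=B'$, so the next vector is $s^j(r)$. Each traversal of the path is therefore a step of the program. ∎

#### Combinations of moves give no shortcut

Criterion 1 has a *segment* $(1,q)$ for each state $q$. Criterion $j\ge2$ has a segment $(j,\nu)$ for each node $\nu$. State $q$ *uses* the segments $\sigma_1(q)=(1,q)$ and $\sigma_j(q)=(j,q_j)$.

In the real vector space with the segments as basis, put $[q,s]=\sum_i s_i\,\sigma_i(q)$. For $e=(q,q')$ labelled $j$, put

$$\partial_e(a,b,a',b')=a\,\sigma_1(q)+b\,\sigma_j(q)-a'\sigma_1(q')-b'\sigma_j(q').$$

**Lemma 3.** *Let $(q,s)$ be a positive configuration. Let $(q',s')$ be a configuration with $\sigma_i(q)=\sigma_i(q')$ and $s_i=s'_i$ for some $i$. If*

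$$[q,s]-[q',s']=\sum_e\partial_e r_e\quad\text{with all } r_e\in R_e, \tag{2}$$

*then a possibly empty sequence of moves leads from $(q,s)$ to $(q',s')$.*

*Proof.* Call $e$ *active* if $r_e\ne0$. Let $Z$ be the set of states using $\sigma_i(q)$. It contains $q$ and $q'$.

If $i=1$, then $Z=\{q\}$. If $i\ge2$, then $Z$ consists of the node $q_i$, the final parts of the paths entering it, and the initial parts of those leaving it. The edges entering or leaving $Z$ then have label $i$. In both cases $Z$ induces a tree, in which every directed path has distinct labels.

*All active edges lie inside $Z$.* Contract $Z$ to one vertex and delete its inner edges, obtaining $G'$. Call a vertex of $G'$ *main* if it is or contains a node. Every closed walk of $G'$ meets a main vertex, and no late edge is followed by an early edge.

For an active edge $e$ of $G'$ with $r_e=(a,b,a',b')$, define

- $\mathrm{in}(e)=b$ if $i\ge2$ and $e$ leaves $Z$, and $\mathrm{in}(e)=|a|$ otherwise;
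- $\mathrm{out}(e)=b'$ if $i\ge2$ and $e$ enters $Z$, and $\mathrm{out}(e)=|a'|$ otherwise.

The left side of (2) vanishes on $\sigma_i(q)$ and on every $(1,q'')$ with $q''\notin Z$. Hence, summing over active edges, at every vertex of $G'$ we have

$$\sum_{e\text{ entering}}\mathrm{out}(e)=\sum_{e\text{ leaving}}\mathrm{in}(e). \tag{3}$$

Consider a tuple of $R_\tau$ from which $r_e$ comes. The number $\mathrm{in}(e)$ is a sum of at most $n$ of its entries. At least one is old, and all are old if $e$ leaves a main vertex. Likewise $\mathrm{out}(e)$ is a sum of at most $n$ entries. At least one is new, and all are new if $e$ enters a main vertex. Therefore:

- on an early edge, $\mathrm{out}/\mathrm{in}\le2n$, and $\mathrm{out}/\mathrm{in}\le n\delta$ if it enters a main vertex;
- on a late edge, $\mathrm{in}/\mathrm{out}\le2n$, and $\mathrm{in}/\mathrm{out}\le n\delta$ if it leaves a main vertex.

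Suppose an early edge $e$ of $G'$ is active. By (3), some active edge $e^-$ enters its tail with $\mathrm{out}(e^-)\ge\mathrm{in}(e)/m$, and $e^-$ is early. Iterating gives a closed walk of at most $m$ early edges along which

$$m^{-m}\le\prod\frac{\mathrm{out}(e)}{\mathrm{in}(e)}\le(2n)^m\delta.$$

This contradicts the choice of $\delta$. If a late edge is active, choose successors $e^+$ with $\mathrm{in}(e^+)\ge\mathrm{out}(e)/m$. They are late, and the inverse ratios give the same contradiction.

*The active edges form a sequence of moves.* By the coordinates of (2) on criterion 1, a state other than $q,q'$ has an entering active edge exactly when it has a leaving one. So every maximal directed path of active edges has its two distinct ends in $\{q,q'\}$.

If $q=q'$, no edge is active, and $s=s'$. Otherwise $s_1<0$ forces an active edge to leave $q$. The active edges then form the unique path of the tree between $q$ and $q'$, directed from $q$ to $q'$.

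The labels on this path are distinct. So (2) gives $b=s_j$ and $b'=s'_j$ on the edge labelled $j$, and $s_j=s'_j$ for each $j\ge2$ that is not a label. On criterion 1, it shows that the first $a$ is $s_1$, each $a'$ is the next $a$, and the last $a'$ is $s'_1$. These edges are the required moves. ∎

#### The model

Give the segments of criteria $2,\dots,n$ distinct centres $g_\sigma$ of the form $10n\cdot2^l$ with $l\in\mathbb N$. Set $g_{(1,q)}=-\sum_{j\ge2}g_{\sigma_j(q)}$. On each criterion, the intervals $I_\sigma=[g_\sigma-2n,g_\sigma+2n]$ are disjoint. We identify a configuration having all $|s_i|\le2n$ with the alternative $z_i=g_{\sigma_i(q)}+s_i$. Its coordinates sum to zero.

Choose rational generators of each $R_e$ with entries in $[-2n,2n]$, and let $D$ be a common denominator. For each segment $\sigma$, place an interval $J_\sigma$ of length $1/D$, with rational ends, on another criterion. Keep all intervals on a criterion disjoint. The levels are

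- the multiples of $1/D$ in the intervals $I_\sigma$;
- the ends of the intervals $J_\sigma$;
- one rational point between any two consecutive intervals.

In each statement below, the criteria not mentioned have the same level on both sides.

- **(P1)** For consecutive levels $v,v+1/D$ of $I_\sigma$: the pair $(v+1/D,\min J_\sigma)$ is indifferent to $(v,\max J_\sigma)$. Both directions are stated.
- **(P2)** For each edge $e=(q,q')$ labelled $j$, and each $(a,b,a',b')$ that is zero or a chosen generator of $R_e$, on criteria 1 and $j$:
$$(g_{\sigma_1(q)}+a,\ g_{\sigma_j(q)}+b)\ \succsim\ (g_{\sigma_1(q')}+a',\ g_{\sigma_j(q')}+b').$$
For the zero tuple, the converse is stated too.

Every statement changes exactly two criteria and preserves $u^0(z)=\sum z_i$. Thus $u^0$ is compatible and strictly increasing.

*If $t\in H$, then $(x_t,y)\in\mathcal E_2$.* By (P1), a compatible utility is affine on each $I_\sigma$, with some slope $w_\sigma$. By (P2) for the zero tuple, a move with tuple $r$ lowers it by $\langle w,\partial_e r\rangle$. This is nonnegative on the generators, hence on $R_e$. So moves are swaps of order 2, and Lemma 2 applies.

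*For all $t$, $x_t\succsim y$.* Choose $t'>t$ in $H$. Then $x_t$ lies on the line segment from $x_0$ to $x_{t'}$. Compatible utilities are affine there, and both ends are necessarily preferred to $y$.

*If $(x_t,y)\in\mathcal E_{n-1}$, then $t\in H$.* All terms of the explanation have $u^0=0$, so its dominance steps are trivial.

Choose numbers $c_\sigma,w_\sigma$ such that $\sum_i c_{\sigma_i(q)}=0$ for every state $q$, and $\langle w,\partial_e r\rangle\ge0$ for all $e$ and $r\in R_e$. Let $h$ be any additive function, affine between levels, whose marginals equal $c_\sigma+w_\sigma(z_i-g_\sigma)$ on $I_\sigma$ and have slope $w_\sigma$ on $J_\sigma$. It satisfies (P1) and (P2), so $u^0+\eta h$ is compatible for small $\eta>0$. Thus $h$ is nonincreasing along the explanation. If $w=0$, then $h$ vanishes at both ends, hence on every term $z$. We apply this three times.

1. Take $c=w=0$, with marginal value 1 at every level outside the $I_\sigma$. This shows that each $z_i$ lies in some $I_\sigma$. Say $z_1\in I_{(1,q)}$.
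2. For $j\ge2$ and $\sigma=\sigma_j(q)$, take $w=0$, $c_\sigma=1$, $c_{(1,q'')}=-1$ for the states $q''$ using $\sigma$, and all other constants zero. This shows that $z_j\in I_\sigma$. So every term is a configuration.
3. Take $c=0$ and any admissible $w$. For consecutive terms, $\langle w,[q,s]-[q',s']\rangle\ge0$. By Farkas' lemma, (2) holds.

Consecutive terms agree on some criterion. Starting from the positive configuration $x_t$, Lemma 3 replaces each step in turn by moves. By Lemma 2, $t\in H$. ∎

#### Proof of Corollary 2

On each criterion, apply an increasing, convex, rational piecewise-linear change of variable $\phi_i$. Make its slope increase exactly at the non-extreme levels that are not interior to any $I_\sigma$. Transport the model and the alternatives by $\phi$.

The marginals of $u^0\circ\phi^{-1}$ are concave, with a strict drop in slope at those levels. The functions $h$ above break only there. So $(u^0+\eta h)\circ\phi^{-1}$ has increasing concave marginals for small $\eta$, and the last part of the proof is unchanged.

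A concave function with equal increments on two or more consecutive intervals of equal length is affine on their union. So (P1) still makes compatible utilities affine on each transported $I_\sigma$, and the first two parts are unchanged as well. ∎

### A.2 Proof of Theorem 3

#### Vector systems

In a *vector system*, criterion $i$ has rational levels $l_i<0<h_i$ and two rational vectors $\alpha_i,\beta_i$ in a common space. A fixed linear form $\pi$ is positive on all these vectors. Put

$$\gamma_i(s)=\begin{cases}s\alpha_i&s\le0,\\ s\beta_i&s\ge0,\end{cases}\qquad \Gamma(z)=\sum_i\gamma_i(z_i).$$

An *exchange* changes two coordinates, within their ranges, and preserves $\Gamma$.

**Lemma 4.** *A vector system can be extended by auxiliary criteria to a ternary model with a strictly increasing compatible utility and the following property. If $\Gamma(x)=\Gamma(y)$ and the auxiliary criteria are at their lowest levels, then $x\succsim y$, and $(x,y)\in\mathcal E_2$ if and only if exchanges link $x$ to $y$.*

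*Proof.* Each marginal has two increments. The increment vectors of the functions $\ell\circ\Gamma$, with $\ell$ linear, form a rational subspace. It is defined by finitely many equalities between sums of increments, with repetitions allowed.

For each occurrence of an increment in these equalities, add a criterion with levels $0,1,2$. State by an indifference that its upper increment equals the given one. Each equality is then an indifference between two alternatives of $V$, and we state it too.

The additive piecewise-linear functions satisfying these statements form a linear space. Up to a constant, they equal some $\ell\circ\Gamma$ on the original criteria, and their auxiliary lower increments are free. In particular, $\Gamma(x)=\Gamma(y)$ implies $x\succsim y\succsim x$, and exchanges are swaps.

Taking $\ell=\pi$ gives a strictly increasing member, so the space is spanned by compatible utilities. Every member is therefore constant along an explanation from $x$ to $y$. For an auxiliary criterion $i$, the member $\min(z_i,1)$ shows that $z_i$ stays at 0. It follows that $\Gamma$ is constant. By strict monotonicity, every nontrivial step is an exchange. ∎

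An exchange transfers a vector common to the spans of two criteria, where the *span* of $i$ is that of $\alpha_i,\beta_i$. When these two vectors are independent, we use two facts.

- A multiple of $\alpha_i$ is transferred only by *sliding* within $[l_i,0]$.
- For $\lambda,\mu>0$, the vector $\lambda\alpha_i+\mu\beta_i$ is transferred only by *jumping* between $-\lambda$ and $\mu$.

#### Finite control

Take a vector system, whose criteria we call *data*, and pairwise nonparallel rational vectors $c_1,\dots,c_r$ with $\pi(c_l)>0$, called *ports*. Take also a finite simple graph with vertex labels $b(v)\in\{0,1\}^r$, where adjacent labels differ in exactly one bit.

A *controlled step* from $(v,z)$ is one of the following:

- an exchange in $z$;
- a passage to an adjacent vertex, together with a change of one coordinate of $z$, that preserves $\Gamma(z)+\sum_l b_l(v)c_l$.

**Lemma 5.** *One can add criteria to the vector system, and choose values $\zeta(v)$ for them, so that controlled steps link $(v,z)$ to $(v',z')$ if and only if exchanges link $(\zeta(v),z)$ to $(\zeta(v'),z')$.*

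*Proof.* Add one *internal* bit per vertex, and write the internal bits as a set of vertices. Let $\Omega$ consist of the vectors $(\{v\},b(v))$ and $(\{v,v'\},b(v))$ for $v'$ adjacent to $v$. These vectors *represent* $v$. Inside $\Omega$, internal flips connect exactly the representatives of one vertex, and flips of port bits correspond exactly to edges. So it suffices to implement single flips inside $\Omega$. Express $\Omega$ as a conjunction of clauses, one for each excluded vector.

Below, *fresh* vectors are new basis vectors. Each new criterion has its own prime, and its range ends at its extreme listed positions.

*Switches.* For each bit, let $c$ be its port, or a fresh vector with $\pi(c)=1$ if the bit is internal. Add a *switch* with $\alpha=c/2+\varphi$ and $\beta=c/2-\varphi$, where $\varphi$ is fresh and $\pi(\varphi)=0$. Choose its prime $p$ so that $p\,\pi(c)$ exceeds the total variation of $\pi\circ\gamma_i$ for every data criterion $i$. Its positions are

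$$(-1)^{s+1}p^{s(s-1)},\qquad -S\le s\le S,$$

with $S$ large. They are distinct. The bit is 1 when $s\ge1$.

The jump between indices $s$ and $s+1$, called *link $s$*, transfers a vector $c^{(s)}$, and $c^{(0)}=c$. The ratio of its $\beta$ and $\alpha$ coefficients is $p^{2s}$ for even $s$ and $p^{-2s}$ for odd $s$. So the link vectors are pairwise nonparallel.

*Wires.* Give a *wire* to every link except link 0 of a port bit. A wire with prime $p'$ has positions $1$ (*off*), $-1$ (*on*) and $p'$ (*holding*). Its vectors are defined by

$$\alpha+\beta=c^{(s)},\qquad \alpha+p'\beta=\kappa.$$

Assign the positive occurrences of a bit in the clauses to distinct links $2,4,\dots$, and its negative occurrences to distinct links $-1,-3,\dots$. The wires of one clause share a fresh vector $\kappa$. Every unassigned wire has its own fresh $\kappa$. Choose $\pi(\kappa)$ above all the $\pi(c^{(s)})$, and then $p'>\pi(\kappa)/\pi(c^{(s)})$. This makes $\pi(\alpha)$ and $\pi(\beta)$ positive.

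*Possible exchanges.* The fresh coordinates show that the span of a new criterion can meet another span only along

- a link vector, shared by a switch and its wire;
- a clause vector, shared by wires of that clause;
- a port, shared by its switch and data criteria.

From a listed position, a jump in one of these directions transfers $p^j$ times the named vector, where $p$ is the criterion's prime and $j\in\mathbb Z$. We have $j=0$ exactly for the intended jumps: across that link, between off and on, or between on and holding. Between two new criteria, distinct primes force both exponents to be zero. At a port we have $j\ge0$, and $j\ge1$ is too large for any data criterion.

So there are only three kinds of exchange involving new criteria.

- A switch crosses a link from its negative end to its positive end while the wire goes from off to on, or the reverse.
- A holding wire and a wire of the same clause that is on trade roles.
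- A port switch crosses link 0 against a data criterion.

Call a choice of listed positions *regular* if

- a wire is off exactly when its switch is, in the order of indices, on the side of the negative end of its link;
- each clause has exactly one holding wire, and no unassigned wire is holding.

Exchanges preserve regularity. An assigned wire that is not off has a true literal. So the bit vector of a regular position lies in $\Omega$.

Conversely, from a regular position each switch can travel to index $S$ or $-S$ without changing its bit. All wires of true literals are then on or holding, and the holder of each clause can be chosen freely among them. Hence each vector of $\Omega$ has regular positions, and these are all linked.

If flipping a bit stays in $\Omega$, every clause has a true literal on another bit. Make these the holders. The switch can then reach link 0. It crosses freely if the bit is internal, and against a data criterion otherwise. Taking for $\zeta(v)$ a regular position for $(\{v\},b(v))$ proves the lemma. ∎

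#### Four real registers

Indices are now taken modulo 4, and $\eta=1/100$. Take basis vectors $a_i,a'_i$ on which $\pi=1$. There are eight *valves*, with levels $-4,0,1+\eta$:

$$Y_i:\ \alpha=a_i,\ \beta=\tfrac52a_{i+1}-2a_i;\qquad\qquad Z_i:\ \alpha=a_i,\ \beta=a'_i.$$

For a valve $W$, put $f_W=\alpha+\beta$. Add a *buffer* with both vectors equal to $f_W$ and levels $-\frac32,0,\frac12$. The ports are the eight vectors $f_W$ and the four vectors $\frac52a_i$.

Only two kinds of direction are shared.

- Along $f_W$: the valve $W$ jumps between $m$ and $-m$, transferring $mf_W$; its buffer slides; or its bit flips.
- Along $a_{i+1}$: the valve $Y_i$ jumps between $m$ and $-2m$, transferring $\frac52m\,a_{i+1}$; $Y_{i+1}$ or $Z_{i+1}$ slides on its nonpositive side; or the bit of $\frac52a_{i+1}$ flips.

A valve *rests* at $m\in[1-4\eta,1+\eta]$ if it is at $m$, its buffer is at $1-m$, and its bit is 0. A vector $\xi\in[-\eta,\eta]^4$ is *stored* if each $Y_i$ rests at $1+\xi_i$ and each $Z_i$ rests at $1-\xi_i$. The value of $\Gamma$ does not depend on the stored vector, since the terms $-\xi_ia_i$ and $\xi_ia_i$ cancel.

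Let $E_{jl}(c)$ be the linear map that adds $c\,\xi_l$ to $\xi_j$.

**Lemma 6.** *Consider a control path of seven vertices on which the bits of $f_{Y_{i+1}}$, $\frac52a_{i+1}$ and $f_{Z_{i+1}}$ read*

$$000,\ 100,\ 110,\ 010,\ 011,\ 001,\ 000,$$

*all other bits being 0. Let $\xi'=E_{i+1,i}(-\frac52)\xi$. Start with $\xi$ stored at the first vertex, or with $\xi'$ stored at the last. The other end can be reached if and only if both vectors lie in $[-\eta,\eta]^4$. At every visit, the first vertex stores $\xi$ and the last stores $\xi'$.*

*Proof.* Read each half of the path from its end towards the middle. It concerns one valve $W\in\{Y_{i+1},Z_{i+1}\}$, and its labels are $(b_W,b)=00,10,11,01$, where $b$ is the bit of $\frac52a_{i+1}$.

Put $m=1+\xi_i$, and fix $m_0$ with $|m_0-1|\le4\eta$. Consider the following family of positions, subject to the ranges.

- $Y_i$ is at $m$ (write $\rho=0$) or at $-2m$ (write $\rho=1$), and its buffer is at $1-m$. Moreover $(b,\rho)\ne(0,1)$.
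- With $\mu=m_0+\frac52(b-m\rho)$, the valve $W$ is either *open* or *closed*. Open means that $b_W=1$, $W$ is at $-\mu$ and its buffer is at 0. Closed means that $W$ is at $\mu$ and its buffer is at $1-b_W-\mu$.
- All other valves rest at fixed positions.

A closed $W$ requires $\mu\le1+\eta$, and hence $b=\rho$. We check that controlled steps on this half preserve the family.

*Along $f_W$.* The valve can open against its buffer exactly when $b_W=1$, and can close exactly when $\mu\le1+\eta$. The bit can flip against the buffer exactly when $W$ is closed. It can flip against $W$ only when $\mu=1$, which opens or closes $W$ as described.

*Along the other directions $f_{W'}$.* A valve at a positive position cannot jump, since its buffer would reach 1. The valve $Y_i$ cannot jump from $-2m$, since $2m>1+\eta$.

*Along $a_{i+1}$.* When $W$ is open, $b$ or $\rho$ can change against it, in agreement with the formula for $\mu$. The pair $(b,\rho)=(0,1)$ would require sliding past 0. If $m=1$, then $b$ and $\rho$ can also change together between $(0,0)$ and $(1,1)$, leaving $\mu$ unchanged.

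*Along $a_i$.* A jump of $Y_{i-1}$ transfers at least $\frac52(1-4\eta)>2m$ units, which $Y_i$ cannot absorb.

Along $a_{i+2}$ and $a_{i+3}$, at most one participant can move. So the family is preserved.

At the end vertex, the family forces $\rho=0$ and $W$ resting at $m_0$. At the middle vertex, it forces $\rho=1$ and $W$ resting at $m_0-\frac52\xi_i$. If both positions are in range, they are linked by the following reversible sequence: set $b_W$, open $W$, set $b$, jump $Y_i$, close $W$, clear $b_W$.

Apply this with $m_0=1+\xi_{i+1}$ for $Y_{i+1}$, and with $m_0=1-\xi'_{i+1}$ for $Z_{i+1}$. At the middle vertex these valves rest at $1+\xi'_{i+1}$ and $1-\xi_{i+1}$, so the two halves fit together. The four range conditions say that $|\xi_{i+1}|\le\eta$ and $|\xi'_{i+1}|\le\eta$. ∎

Joining such paths at their ends implements any finite graph whose arcs carry words in the maps $E_{i+1,i}(\pm\frac52)$. An arc can be traversed in either direction, exactly when $\xi$ stays in $[-\eta,\eta]^4$ after each letter.

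#### Simulating two counters

For $j\ne l$, let $T_{jl}$ be the additive group of those $c$ for which $E_{jl}(c)$ is such a word. The commutator of $E_{jh}(c)$ and $E_{hl}(c')$ is $E_{jl}(cc')$ for distinct $j,h,l$. Hence $T_{jh}T_{hl}\subseteq T_{jl}$.

Each $T_{jl}$ thus contains $(5/2)^d$ for some $d\in\{1,2,3\}$, and so contains $125/2$. By induction it contains all positive powers of $125/2$. Since $\mathbb Z[125/2]=\mathbb Z[1/2]$, it contains $125\,\mathbb Z[1/2]$.

Take $\lambda=2^{-K}$ with $K\ge1$ and $2^K\equiv1\pmod{125^2}$, and take $\theta=\eta/(50R)$ with $R$ a positive integer. Encode counters $(e_1,e_2)\in\mathbb Z^2$ by

$$\xi=\theta\,(\lambda^{e_1},\lambda^{e_2},1,0).$$

For counter $l\in\{1,2\}$ we use the following words.

- *Increment.* Apply $E_{4l}(125)$, then $E_{l4}((\lambda-1)/125)$, then $E_{4l}(-125/\lambda)$. This multiplies $\xi_l$ by $\lambda$ and restores $\xi_4=0$. *Decrement* is the inverse word.
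- *Positivity test.* Apply a fixed word for $E_{4l}(125)$ a total of $R$ times, then undo these applications. At the midpoint, $\xi_4=\frac52\eta\lambda^{e_l}$. So the test is blocked when $e_l\le0$.
- *Zero test.* Do the same with $E_{4l}(125)E_{43}(-125)$. At the midpoint, $\xi_4=\frac52\eta(\lambda^{e_l}-1)$. So the test is blocked when $e_l\ne0$.

Suppose both counters are nonnegative and a test ought to succeed. Throughout it, all coordinates are bounded by a constant times $\max(\theta,\eta\lambda)$, and the constant is independent of $K$ and $R$. Choose $K$ large, and then $R$ large. All these tests then stay in $[-\eta,\eta]^4$, and so do all increments and decrements between nonnegative counters.

Take a two-counter machine for $H$. Represent each increment instruction by its word. Represent each conditional decrement by two arcs: a zero test, and a positivity test followed by a decrement. Let $x_t$ encode the initial state with counters $(2^t,0)$, and let $y$ encode the halting state with counters $(0,0)$. If $t\in H$, the computation links $x_t$ to $y$.

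Conversely, each complete traversal of an arc is a forward or backward step of the machine on $\mathbb Z^2$, where testing a negative counter blocks. This machine is deterministic, and its halting state has no successor. So the property "the forward run reaches $y$" is preserved by steps in both directions. If $x_t$ is linked to $y$, then $t\in H$.

Apply Lemma 5. The value $\Gamma(x_t)$ is independent of $t$, and it equals $\Gamma(y)$ because $H$ is nonempty. Lemma 4 now gives the required ternary model. ∎
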